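# A Short Proof of the Hong–Jiang Formulas for Gradient and Hessian of Joint Probability Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Jiang expressed the gradient and Hessian of a joint probability function through densities and conditional expectations. They assumed Lipschitz, moment and continuity conditions and, in a footnote, that mixed partial derivatives may be reordered. We give a short proof of both formulas under the classical condition for such reordering, the continuity of the derivatives involved. The proof averages the constraint thresholds against a test function, applies the chain rule and integrates by parts. It needs no moments of the constraint functions and at most two moments of their Lipschitz constants. A separate short calculation covers the case where the reordering is merely postulated, under the original moment conditions. An example shows that both formulas can fail if the footnote is dropped.

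## 1 Introduction

Let $\xi$ be a random vector and let $x$ range over an open set $U\subset\Re^d$. A chance constrained program restricts $x$ by

$$h(x)=\Pr\{c_1(x,\xi)\ge0,\ldots,c_m(x,\xi)\ge0\}\ge1-\alpha. \tag{1}$$

Nonlinear solvers need the derivatives of $h$. These cannot be found by differentiating under the expectation, because the integrand is an indicator.

Several formulas for such derivatives are known. Uryasev (1994) used volume and surface integrals against the density of $\xi$. For one linear constraint, Gouriéroux et al. (2000) and Tasche (2001) obtained conditional expectations. Hong (2009) treated one nonlinear constraint; see also Au and Cao (2025). Liu and Hong (2011) converted a parameter derivative into a threshold derivative for a weighted indicator, and Equation (5) below is the analogous identity for $m$ indicators.

Hong and Jiang (2017) derived $\nabla h$ and $\nabla^2h$ for general $m$. They write the indicator as an $m$-fold derivative of a product of hinge functions and control this unbounded product by Hölder's and Minkowski's inequalities. For the Hessian they repeat the construction with a second family of auxiliary functions. Their footnote 1 points to the textbook conditions for reordering derivatives (Marsden and Hoffman 1993) and assumes the reordering throughout. That footnote is therefore a hypothesis of both theorems. It can be read as assuming the textbook conditions, or as assuming only the resulting equalities.

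Our proof replaces the thresholds $0$ in (1) by a vector $y$ and averages over $y$. The indicator then becomes a smooth function with bounded derivatives, and the two formulas are its first and second order chain rules. The device is classical. It is how one derives the weak form of the continuity equation (Ambrosio et al. 2008, Section 8.1), which Jankowiak and Obermeyer (2018) used for pathwise gradients. Smoothing of discontinuous functions also appears in Ermoliev et al. (1995) and, with integration by parts in the random inputs, in Peng et al. (2018). We claim only its application to these two theorems.

The paper makes three contributions.

1. Under the first reading of the footnote, we prove both formulas without hinge functions or moment inequalities for products. The continuity assumptions of Hong and Jiang are kept. Their moment assumptions, of order $m$ and $m+1$, reduce to first and second moments of the Lipschitz constants.
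2. Under the second reading, we prove both formulas with the original moment assumptions. This hypothesis is a statement about the auxiliary functions of Hong and Jiang, so here we use those functions, and our argument is a condensed form of theirs.
3. We show that without the footnote both formulas can be false, even when $m=d=1$ and $h$ is analytic.

Sections 2 and 3 prove the gradient and Hessian formulas. Section 4 examines the footnote, and Section 5 concludes. Numbered items of Hong and Jiang refer to their manuscript of January 20, 2017.

## 2 Analysis of Gradient

We write $c_i$ for $c_i(x,\xi)$ and $c=(c_1,\ldots,c_m)$. Inequalities between vectors are componentwise. The operator $\nabla$ acts on $x$, and $\partial_i$ differentiates in the $i$th coordinate of $\Re^m$, whose unit vector is $e_i$. For an integrable random scalar, vector or matrix $W$, set

$$\langle W\rangle(y)=\mathrm E\left[W\cdot1_{\{c\ge y\}}\right],\qquad y\in\Re^m .$$

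Let $H(x,y)=\langle1\rangle(y)$, so that $h(x)=H(x,0)$. Finally, let

$$J_i=\prod_{k\ne i}1_{\{c_k\ge0\}},\qquad J_{ij}=\prod_{k\ne i,j}1_{\{c_k\ge0\}}.$$

### 2.1 Background

Numbered assumptions hold for all indices and at every $x\in U$.

**Assumption 1.** *The function $c_i(\cdot,\xi)$ is differentiable. There is $K_i=K_i(x,\xi)$ with $\mathrm EK_i<\infty$ such that $|c_i(x',\xi)-c_i(x,\xi)|\le K_i\|x'-x\|$ for all $x'$ in a nonrandom neighborhood of $x$.*

**Assumption 2.** *The variable $c_i$ has a density $f_{c_i}$ near $0$. Both $f_{c_i}(t)$ and $q_i(t)=\mathrm E[\nabla c_i\,J_i\mid c_i=t]$ are continuous at $t=0$.*

These follow from Assumptions 1 and 2 of Hong and Jiang, who also require $m$th moments of $c_i$ and $K_i$. Note that $\|\nabla c_i\|\le K_i$.

The next condition is imposed at the point $x$ where the gradient is wanted. It asks for continuity of the mixed partial derivatives that Hong and Jiang reorder, as Section 4.2 verifies.

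**Condition C1.** *The gradient $\nabla H$ exists and is continuous near $(x,0)$. With $x$ fixed, each $\partial_i\langle\nabla c_i\rangle$ exists and is continuous near $y=0$.*

We use two elementary facts. First, by dominated convergence, a derivative passes under an expectation if the integrand is almost surely differentiable at the point and its difference quotients there have an integrable bound. Second, if $c_i$ has a density near $0$, the definition of conditional expectation gives, for small $|t|$,

$$\langle W\rangle(te_i)-\langle W\rangle(0)=-\int_0^t f_{c_i}(s)\,\mathrm E[WJ_i\mid c_i=s]\,ds. \tag{2}$$

A *test function* is a smooth function on $\Re^m$ with compact support.

**Lemma 1.** *Let $\varphi$ be a test function and $\Phi(z)=\int\varphi(y)1_{\{z\ge y\}}\,dy$. Then $\Phi$ is smooth. If $D$ is any product of the operators $\partial_i$, possibly empty, then $D\Phi$ is bounded and, for integrable $W$,*

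$$\mathrm E\left[W\cdot D\Phi(c)\right]=\int D\varphi(y)\,\langle W\rangle(y)\,dy. \tag{3}$$

*Proof.* Differentiating $\Phi(z)=\int_{u\ge0}\varphi(z-u)\,du$ gives $D\Phi(z)=\int D\varphi(y)1_{\{z\ge y\}}\,dy$, which is bounded by $\int|D\varphi|$. Put $z=c$, multiply by $W$ and apply Fubini's theorem. □

### 2.2 A Closed Form of Gradient

**Theorem 1.** *Under Assumptions 1 and 2 and Condition C1,*

$$\nabla h(x)=\sum_{i=1}^m f_{c_i}(0)\,\mathrm E\left[\nabla c_i\,J_i\mid c_i=0\right].$$

*Proof.* Take $\varphi$ and $\Phi$ as in Lemma 1. Since $\Phi$ is Lipschitz, the difference quotients of $\Phi(c)$ in $x$ are bounded by a constant times $\sum_iK_i$. Equation (3), the chain rule and (3) again give

$$\nabla\!\int\varphi H\,dy=\nabla\,\mathrm E[\Phi(c)]=\sum_i\mathrm E\left[\nabla c_i\,\partial_i\Phi(c)\right]=\sum_i\int\partial_i\varphi\,\langle\nabla c_i\rangle\,dy. \tag{4}$$

So far only Assumption 1 has been used, so (4) holds throughout $U$.

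Now let $\varphi$ be supported near $0$. By C1, the left side of (4) equals $\int\varphi\,\nabla H\,dy$, and integration by parts turns the right side into $-\int\varphi\sum_i\partial_i\langle\nabla c_i\rangle\,dy$. Continuous functions with equal integrals against all such $\varphi$ agree at $y=0$. Hence

$$\nabla h(x)=-\sum_i\partial_i\langle\nabla c_i\rangle(0). \tag{5}$$

By (2) and Assumption 2, $\partial_i\langle\nabla c_i\rangle(0)=-f_{c_i}(0)q_i(0)$. □

## 3 Analysis of Hessian

For the Hessian we differentiate (4) once more.

### 3.1 Background

**Assumption 3.** *The function $c_i(\cdot,\xi)$ is twice differentiable and $\mathrm EK_i^2<\infty$. There is $G_i=G_i(x,\xi)$ with $\mathrm EG_i<\infty$ such that $\|\nabla c_i(x',\xi)-\nabla c_i(x,\xi)\|\le G_i\|x'-x\|$ for all $x'$ in a nonrandom neighborhood of $x$.*

**Assumption 4.** *Near the origin, $c_i$ has a density $f_{c_i}$ and, for $i\neq j$, $(c_i,c_j)$ has a density $f_{c_i,c_j}$. Let*

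$$\begin{aligned}
u_i(t)&=\mathrm E[\nabla c_i\nabla c_i^TJ_i\mid c_i=t],\\
v_i(t)&=\mathrm E[\nabla^2c_i\,J_i\mid c_i=t],\\
w_{ij}(t,s)&=\mathrm E[\nabla c_i\nabla c_j^TJ_{ij}\mid c_i=t,\ c_j=s].
\end{aligned}$$

*At the origin, $f_{c_i}$ and $u_i$ are differentiable, and $f_{c_i,c_j}$, $v_i$ and $w_{ij}$ are continuous.*

These follow from Assumptions 1–5 of Hong and Jiang, who require $(m+1)$st moments of $c_i$, $K_i$ and $G_i$. Note that $\|\nabla^2c_i\|\le G_i$. The second order counterpart of C1 is the following.

**Condition C2.** *Both $\nabla H$ and $\nabla^2H$ exist and are continuous near $(x,0)$. With $x$ fixed, the derivatives $\partial_i\langle\nabla^2c_i\rangle$, $\partial_j\langle\nabla c_i\nabla c_j^T\rangle$ and $\partial_i\partial_j\langle\nabla c_i\nabla c_j^T\rangle$ exist and are continuous near $y=0$, for all $i$ and $j$.*

### 3.2 A Closed Form of Hessian

**Theorem 2.** *Under Assumptions 1, 3 and 4 and Condition C2,*

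$$\begin{aligned}
\nabla^2h(x)={}&\sum_{i=1}^m f_{c_i}(0)\,\mathrm E\left[\nabla^2c_i\,J_i\mid c_i=0\right]\\
&+\sum_{i\ne j}f_{c_i,c_j}(0,0)\,\mathrm E\left[\nabla c_i\nabla c_j^TJ_{ij}\mid c_i=0,\ c_j=0\right]\\
&-\sum_{i=1}^m\frac{d}{dt}\Big\{f_{c_i}(t)\,\mathrm E\left[\nabla c_i\nabla c_i^TJ_i\mid c_i=t\right]\Big\}\Big|_{t=0}.
\end{aligned}$$

*Proof.* Since $\partial_i\Phi$ is bounded and Lipschitz, the difference quotients of $\nabla c_i\,\partial_i\Phi(c)$ in $x$ are bounded by a constant times $G_i+K_i\sum_jK_j$, which is integrable. Differentiating (4) and applying (3) therefore gives

$$\begin{aligned}
\nabla^2\!\int\varphi H\,dy&=\sum_i\mathrm E\left[\nabla^2c_i\,\partial_i\Phi(c)\right]+\sum_{i,j}\mathrm E\left[\nabla c_i\nabla c_j^T\,\partial_j\partial_i\Phi(c)\right]\\
&=\sum_i\int\partial_i\varphi\,\langle\nabla^2c_i\rangle\,dy+\sum_{i,j}\int\partial_j\partial_i\varphi\,\langle\nabla c_i\nabla c_j^T\rangle\,dy.
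\end{aligned}\tag{6}$$

For $\varphi$ supported near $0$, C2 lets us differentiate under the integral on the left and integrate by parts on the right. Comparing the continuous integrands at $y=0$, we obtain

$$\nabla^2h(x)=-\sum_i\partial_i\langle\nabla^2c_i\rangle(0)+\sum_{i,j}\partial_i\partial_j\langle\nabla c_i\nabla c_j^T\rangle(0). \tag{7}$$

It remains to evaluate three kinds of terms. By (2), $-\partial_i\langle\nabla^2c_i\rangle(0)=f_{c_i}(0)v_i(0)$.

For $i\ne j$, let $F(t,s)=\langle\nabla c_i\nabla c_j^T\rangle(te_i+se_j)$. Conditioning on $(c_i,c_j)$ gives

$$F(t,s)-F(t,0)-F(0,s)+F(0,0)=\int_0^t\!\!\int_0^s(f_{c_i,c_j}w_{ij})(t',s')\,ds'\,dt'.$$

Divide by $ts$, and let $s\to0$ and then $t\to0$. This shows that the $(i,j)$ term of (7) is $f_{c_i,c_j}(0,0)w_{ij}(0,0)$.

For $i=j$, let $F(t)=\langle\nabla c_i\nabla c_i^T\rangle(te_i)$ and $p=f_{c_i}u_i$. Since $p$ is differentiable at $0$, (2) gives

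$$F(t)=F(0)-p(0)\,t-\tfrac12p'(0)\,t^2+o(t^2).$$

As $F''(0)$ exists, uniqueness of the Taylor expansion gives $F''(0)=-p'(0)$. □

## 4 Analysis of Interchange Condition

The proofs above do not depend on this section. Here we show that the footnote cannot be dropped, treat its second reading, and give a way to check C1 and C2.

### 4.1 A Counterexample

Let $m=d=1$, $U=(-1,1)$ and $k\in\{1,2\}$. Let $\xi$ be standard normal, with distribution function $N$. Choose a smooth compactly supported $b$ with $b=1$ on $[-1,1]$ and $|b'|\le1/2$, and set

$$c(x,\xi)=\xi+x^k\,b(\xi/x)\quad(x\ne0),\qquad c(0,\xi)=\xi.$$

For each $\xi$ this function is smooth in $x$. Near $x=0$ it equals $\xi$ if $\xi\neq0$, and it equals $x^k$ if $\xi=0$.

For $x\neq0$, its $j$th derivative in $x$ is $x^{k-j}$ times a bounded function of $\xi/x$. So the first $k$ derivatives are uniformly bounded. Also $c(x,\cdot)$ is smooth with derivative in $[1/2,3/2]$. Hence $c$ has a smooth density and all moments, and for $x\neq0$ the conditional expectations are smooth in $t$. At $x=0$ the derivatives of $c$ in $x$ vanish almost surely, so the continuous versions of the conditional expectations are zero.

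Thus Assumptions 1–2 of Hong and Jiang hold on $U$ when $k=1$, and their Assumptions 1–5 hold when $k=2$. The formulas would give $h'(0)=0$ and $h''(0)=0$, respectively.

However, $c(x,\cdot)$ is increasing and vanishes at $\xi=-x^k$, so $h(x)=N(x^k)$. Therefore $h'(0)=1/\sqrt{2\pi}$ when $k=1$, and $h''(0)=2/\sqrt{2\pi}$ when $k=2$.

### 4.2 Interchange without Continuity

To state the second reading we need the auxiliary functions of Hong and Jiang. Let $\Pi=\prod_j\min\{y_j-c_j,0\}$ and $\partial=\partial_1\cdots\partial_m$, and put

$$\Psi=\mathrm E\,\Pi,\qquad \phi_i=-\mathrm E[\nabla c_i\,\partial_i\Pi],\qquad \Gamma_i=-\mathrm E[\nabla c_i\,\Pi],$$

$$A_i=-\mathrm E[\nabla^2c_i\,\Pi],\qquad B_{ij}=\mathrm E[\nabla c_i\nabla c_j^T\,\partial_j\Pi].$$

As in their Equation (12), the interval on which $c_i$ has a density is understood to be the same for all points near $x$. The interchanges they use are the following, where existence of the derivatives is part of the hypothesis.

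- **B1** (their (4) and (8)). At $(x,0)$, $\nabla\partial\Psi=\partial\nabla\Psi$, and $\partial\phi_i$ does not depend on the order of differentiation.
- **B2** (their (5), (13) and (16)–(18)). With $x$ fixed, $\nabla\partial_i\Gamma_i=\partial_i\nabla\Gamma_i$ for $y$ near $0$. At $(x,0)$, $\nabla^2\partial\Psi=\partial\nabla^2\Psi$, and $\partial\partial_iA_i$ and $\partial\partial_iB_{ij}$ do not depend on the order of differentiation.

**Proposition 1.** *Theorem 1 holds with B1 in place of C1 if all $c_i$ and $K_i$ have finite $m$th moments. Theorem 2 holds with B2 in place of C2 if all $c_i$, $K_i$ and $G_i$ have finite $(m+1)$st moments.*

*Proof.* In the first case let $r=m$ and $L=1+\sum_j(|c_j|+K_j)$. In the second let $r=m+1$ and add $\sum_jG_j$ to $L$. Then $\mathrm EL^r<\infty$. For $y$ near $0$, differentiating under the expectation one variable at a time gives

$$\partial\Psi=H,\qquad\nabla\Psi=\sum_i\phi_i,\qquad\Big(\prod_{k\ne i}\partial_k\Big)\phi_i=-\langle\nabla c_i\rangle, \tag{8}$$

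and, in the second case,

$$\partial_i\Gamma_i=\phi_i,\quad\nabla\Gamma_i=A_i+\sum_jB_{ij},\quad\partial A_i=-\langle\nabla^2c_i\rangle,\quad\Big(\prod_{k\ne j}\partial_k\Big)B_{ij}=\langle\nabla c_i\nabla c_j^T\rangle. \tag{9}$$

One bound justifies every step. Apart from indicators that do not involve the variable being moved, each integrand is a product of at most $r$ factors. Each factor and its difference quotients are locally bounded by $L$, so the difference quotients of the product are bounded by $rL^r$. The kinks $\{c_j=y_j\}$ have probability zero.

At $y=0$, B1 and (8) give $\nabla h=\sum_i\partial\phi_i$, which is (5). Likewise B2, (8) and (9) give $\nabla^2h=\sum_i\partial\partial_i(A_i+\sum_jB_{ij})$, which is (7). The evaluations following (5) and (7) used only the existence of those derivatives at $0$, so they apply unchanged. □

Equations (8) and (9) also confirm our description of C1 and C2. Up to sign, each function in those conditions is a mixed partial derivative appearing in B1 or B2, or one of lower order leading to it.

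### 4.3 Checking the Conditions

The requirements on $H$ in C1 and C2 can be deduced rather than assumed. Suppose Assumption 1 holds and each $\partial_i\langle\nabla c_i\rangle$ exists and is jointly continuous near $(x,0)$. Let $g=-\sum_i\partial_i\langle\nabla c_i\rangle$. Take a test function $\rho\ge0$ with integral one, supported in $\{z\le0\}$, and set

$$H_\epsilon(x',y)=\int\rho(z)H(x',y+\epsilon z)\,dz .$$

As $\epsilon\downarrow0$, $H_\epsilon\to H$ pointwise, because the events $\{c\ge y+\epsilon z\}$ decrease to $\{c\ge y\}$. By (4) and integration by parts,

$$\nabla H_\epsilon(x',y)=\int\rho(z)\,g(x',y+\epsilon z)\,dz,$$

which converges to $g$ uniformly near $(x,0)$. Hence $\nabla H=g$ there, and C1 holds.

If, in addition, Assumption 3 holds and the $y$-derivatives in C2 exist and are jointly continuous, then (6) shows that $\nabla^2H_\epsilon$ also converges uniformly to a continuous limit. So C2 holds as well.

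## 5 Conclusions

After averaging over the thresholds, the gradient and Hessian formulas of Hong and Jiang are the chain rule for $\Phi(c)$. The averaged identities (4) and (6) need only the differentiability and Lipschitz assumptions. The interchange condition serves to remove the average at $y=0$, and Section 4.1 shows that it cannot simply be omitted.

Two directions seem worth pursuing. One is to derive higher derivatives of $h$ from the higher order chain rule. The other is to find conditions on common simulation models that guarantee the joint continuity used in Section 4.3.
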